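\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}_{\alpha}}

\begin{document}

\title[A coupling proof of the Rosenblatt limit theorem]{A coupling proof of the Rosenblatt limit theorem for long-range dependent Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leonenko, Ruiz-Medina and Taqqu obtained a Rosenblatt-type limit for integrals of functions of Hermite rank two of an isotropic Gaussian field on $\R^d$ whose covariance is positive and regularly varying with index $-\alpha$, $0<\alpha<d/2$. A short proof of their theorem is given. The quadratic functional and its limit are realized on one probability space so that their mean-square distance is exactly $\sqrt2$ times the $L^2$ distance between the rescaled covariance and the Riesz kernel. Convergence thus follows from second moments alone. The argument works for every bounded Borel set of positive measure and does not need their extra condition on the slowly varying factor. It also yields the chi-squared series for the limit and a bound in Wasserstein distance.
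\end{abstract}

\maketitle

\noindent\textit{Keywords.} Coupling; Hermite rank; long-range dependence; non-central limit theorem; Rosenblatt distribution.

\medskip
\noindent\textit{AMS subject classifications.} 60F05; 60G15; 60G60.

\section{Introduction}

This note gives an elementary derivation of the limit law, as $T\to\infty$, of
\begin{equation}\label{ST}
S_T=\frac1{d_T}\int_{D(T)}\bigl(Y^2(\x)-1\bigr)\,d\x,\qquad d_T=T^{d-\alpha}\mathcal L(T),
\end{equation}
and of the analogous integral of any square-integrable function of $Y$ of Hermite rank two. Here $d\ge1$, the set $D\subset\R^d$ is bounded, Borel and of positive Lebesgue measure, and $D(T)=\{T\x:\x\in D\}$. The only hypothesis on the field is the following.

\medskip
\noindent\textbf{Condition A1.} The real field $\{Y(\x),\ \x\in\R^d\}$ is measurable, centered, Gaussian and mean-square continuous. Its covariance is $\E[Y(\x)Y(\y)]=B(\|\x-\y\|)$, where $B(0)=1$ and
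\[
B(r)=r^{-\alpha}\mathcal L(r),\qquad r>0,\qquad 0<\alpha<d/2,
\]
for a positive function $\mathcal L$ that varies slowly at infinity.
\medskip

A standard example is $B(r)=(1+r^\beta)^{-\gamma}$, with $0<\beta\le2$ and $0<\alpha=\beta\gamma<d/2$.

For Gaussian sequences the limit was found by Rosenblatt \cite{Ros}, and Taqqu \cite{T75} showed that functions of rank two reduce to the square. Arbitrary ranks were treated in \cite{DM} and \cite{T79} by means of multiple Wiener--It\^o integrals. The statement proved here is the main result, Theorem 2, of Leonenko, Ruiz-Medina and Taqqu \cite{LRT}. They expand a Fredholm determinant in the traces of all powers of the covariance operator, pass to the limit in the series, and conclude by analytic continuation. They take $D$ to be a regular domain and assume a bound on each of these traces (their Condition A2).

The simplest earlier argument known to us is the cumulant method, as used by Leonenko, Maini, Nourdin and Pistolato \cite[Section 1.1.1 and Remark 1.11]{LMNP} for convex bodies. The $m$th cumulant is written as an $m$-fold cyclic integral, and its limit is computed for every $m$ with Potter's bounds. One then uses the fact that laws in the second Wiener chaos are determined by their moments. That method already needs neither Condition A2 nor a spectral assumption.

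Our proof takes no limits of higher cumulants, traces or determinants, and it needs no uniqueness theorem to identify the limit. Since $d_T=T^dB(T)$, a change of variables gives
\begin{equation}\label{scale}
S_T=\int_D\bigl(X_T^2(\x)-\E X_T^2(\x)\bigr)\,d\x,\qquad X_T(\x)=\frac{Y(T\x)}{\sqrt{B(T)}}.
\end{equation}
The covariance of $X_T$ and its pointwise limit off the diagonal are
\begin{equation}\label{kernels}
k_T(\x,\y)=\frac{B(T\|\x-\y\|)}{B(T)},\qquad k(\x,\y)=\frac1{\|\x-\y\|^{\alpha}}.
\end{equation}
We write down the limit $S_\infty$ and construct a copy $Q_T$ of $S_T$ such that
\[
\E(Q_T-S_\infty)^2=2\int_D\int_D\bigl(k_T(\x,\y)-k(\x,\y)\bigr)^2\,d\x\,d\y .
\]
The right-hand side tends to zero by regular variation.

The ingredients are classical. The Karhunen--Lo\`eve step is also the starting point of \cite{LRT}, and the reduction to the square is that of \cite{T75}. The identity above is the It\^o isometry for double integrals, written in coordinates (see \cite[Section 2.7]{NP}). Related identities in law between Gaussian quadratic functionals appear in \cite{DY}, and weighted chi-squared series are compared through their weights in \cite{NPo} and \cite{AAPS}. What we add is the observation that applying the isometry to the covariance kernel itself proves the theorem. We are not aware of an earlier proof along these lines.

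Section \ref{s2} states the three textbook facts that we use and constructs the coupling. Section \ref{s3} contains the theorem and its proof. Section \ref{s4}, which is not needed for the theorem, draws two consequences.

All function spaces are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(D)$ or $L^2(D^2)$, and $(f\otimes g)(\x,\y)=f(\x)g(\y)$. The letter $C$ stands for a constant that is independent of $T$ and may vary between occurrences.

\section{Karhunen--Lo\`eve coordinates and a coupling}\label{s2}

\noindent\textbf{(F1) Spectral theorem} \cite[Theorems VI.16, VI.22 and VI.23]{RS}. For every symmetric $h\in L^2(D^2)$ there are an orthonormal basis $\{\phi_j\}$ of $L^2(D)$ and real numbers $\mu_j$ such that $h=\sum_j\mu_j\,\phi_j\otimes\phi_j$ in $L^2(D^2)$. The $(\mu_j,\phi_j)$ are the eigenpairs of the integral operator with kernel $h$, and $\sum_j\mu_j^2=\|h\|_2^2$.

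\medskip
\noindent\textbf{(F2) Hermite polynomials} \cite[Propositions 1.4.2 and 2.2.1]{NP}. Let $\varphi$ be the standard normal density. The polynomials $H_0=1$, $H_1(u)=u$, $H_2(u)=u^2-1,\dots$ form an orthogonal basis of $L^2(\R,\varphi(u)du)$. For jointly Gaussian standard normal $U$ and $V$,
\[
\E[H_p(U)H_q(V)]=\delta_{pq}\,q!\,(\E[UV])^q .
\]

\noindent\textbf{(F3) Uniform convergence theorem} \cite[Theorem 1.5.2]{BGT}. Let $f:(0,\infty)\to(0,\infty)$ be measurable and bounded on bounded intervals, and let $\rho>0$. If $f(Tu)/f(T)\to u^\rho$ as $T\to\infty$ for each $u>0$, then the convergence is uniform in $u\in(0,b]$ for each finite $b$.

\medskip
Because $2\alpha<d$ and $D$ is bounded, the kernel $k$ in \eqref{kernels} belongs to $L^2(D^2)$. Let $\K$ be its integral operator on $L^2(D)$, and write $k=\sum_l\lambda_l\,e_l\otimes e_l$ as in (F1). Take independent standard normal variables $\varepsilon_l$ and define
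\begin{equation}\label{Sinf}
S_\infty=\sum_{l=1}^\infty\lambda_l(\varepsilon_l^2-1).
\end{equation}
This orthogonal series converges in mean square. Its mean is zero and its variance is $2\|k\|_2^2$.

\begin{lemma}\label{coupling}
Let $X$ be a measurable centered Gaussian field on $D$ with bounded covariance $h$. On the probability space of $\{\varepsilon_l\}$ there is a random variable $Q$ such that
\[
Q\overset{d}{=}\int_D\bigl(X^2(\x)-\E X^2(\x)\bigr)\,d\x
\qquad\text{and}\qquad
\E(Q-S_\infty)^2=2\|h-k\|_2^2 .
\]
\end{lemma}

\begin{proof}
Write $h=\sum_j\mu_j\,\phi_j\otimes\phi_j$ as in (F1), and set
\[
\eta_j=\sum_l\langle\phi_j,e_l\rangle\,\varepsilon_l,\qquad Q=\sum_j\mu_j(\eta_j^2-1).
\]
The $\eta_j$ are jointly Gaussian with $\E[\eta_i\eta_j]=\langle\phi_i,\phi_j\rangle=\delta_{ij}$, so they are independent and standard normal. Hence $Q$ converges in mean square and $\E Q^2=2\|h\|_2^2$. By (F2),
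\[
\E[(\eta_j^2-1)(\varepsilon_l^2-1)]=2\langle\phi_j,e_l\rangle^2=2\langle\phi_j\otimes\phi_j,\,e_l\otimes e_l\rangle .
\]
Multiply by $\mu_j\lambda_l$, sum over $j,l\le n$ and let $n\to\infty$. This gives $\E[QS_\infty]=2\langle h,k\rangle$, and therefore
\[
\E(Q-S_\infty)^2=2\|h\|_2^2-4\langle h,k\rangle+2\|k\|_2^2=2\|h-k\|_2^2 .
\]

It remains to check the law of $Q$. As $\E\|X\|_2^2=\int_Dh(\x,\x)\,d\x<\infty$, almost every path of $X$ is in $L^2(D)$. The coordinates $\xi_j=\langle X,\phi_j\rangle$ are centered and jointly Gaussian, since by Fubini's theorem they lie in the closed linear span of the $X(\x)$. Moreover,
\[
\E[\xi_i\xi_j]=\langle h,\phi_i\otimes\phi_j\rangle=\mu_j\delta_{ij},
\]
so the sequence $\{\xi_j\}$ has the same law as $\{\sqrt{\mu_j}\,\eta_j\}$. Parseval's identity $\|X\|_2^2=\sum_j\xi_j^2$ now yields
\[
\|X\|_2^2-\E\|X\|_2^2=\sum_j(\xi_j^2-\mu_j)\overset{d}{=}Q. \qedhere
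\]
\end{proof}

\section{Weak convergence to the Rosenblatt-type distribution}\label{s3}

Let $\lambda_*=\max_l|\lambda_l|>0$ be the operator norm of $\K$. For a Borel function $G\in L^2(\R,\varphi(u)du)$, put $C_q=\int_\R G(u)H_q(u)\varphi(u)\,du$. The function $G$ has Hermite rank two if $C_1=0$ and $C_2\ne0$.

\begin{theorem}\label{main}
Let $D\subset\R^d$ be a bounded Borel set of measure $|D|>0$, and let $Y$ satisfy \textbf{Condition A1}.
\begin{itemize}
\item[(i)] As $T\to\infty$, $S_T$ converges in distribution to the centered variable $S_\infty$ of \eqref{Sinf}. Its characteristic function is
\begin{align}
\psi(z)&=\prod_{l=1}^\infty e^{-\ii z\lambda_l}(1-2\ii z\lambda_l)^{-1/2},&&z\in\R,\label{prod}\\
&=\exp\Bigl(\frac12\sum_{m=2}^\infty\frac{(2\ii z)^m}{m}\,c_m\Bigr),&&|z|<\frac1{2\lambda_*},\label{series}
\end{align}
where principal branches are used and, for $m\ge2$,
\begin{equation}\label{cm}
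c_m=\operatorname{Tr}(\K^m)=\int_{D^m}\frac{d\x_1\cdots d\x_m}{\|\x_1-\x_2\|^\alpha\|\x_2-\x_3\|^\alpha\cdots\|\x_m-\x_1\|^\alpha}<\infty .
\end{equation}
\item[(ii)] If $G\in L^2(\R,\varphi(u)du)$ has Hermite rank two, then, as $T\to\infty$,
\[
S_T^G=\frac1{d_T}\Bigl[\int_{D(T)}G(Y(\x))\,d\x-C_0T^d|D|\Bigr]
\]
converges in distribution to $\frac12C_2S_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $\theta\in(\alpha,d/2)$. The function $f(r)=r^\theta B(r)$ satisfies the hypotheses of (F3) with $\rho=\theta-\alpha$, so
\[
\delta_T=\sup_{0<u\le\operatorname{diam}D}\ u^\theta\,\Bigl|\frac{B(Tu)}{B(T)}-u^{-\alpha}\Bigr|\longrightarrow0 .
\]
In terms of the kernels, for distinct $\x,\y\in D$,
\begin{equation}\label{dom}
|k_T(\x,\y)-k(\x,\y)|\le\delta_T\,\|\x-\y\|^{-\theta}.
\end{equation}
The function $\|\x-\y\|^{-\theta}$ is in $L^2(D^2)$ because $2\theta<d$. By \eqref{scale}, Lemma \ref{coupling} applied to $X_T$ gives $Q_T\overset{d}{=}S_T$ with
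\begin{equation}\label{key}
\E(Q_T-S_\infty)^2=2\|k_T-k\|_2^2\le C\delta_T^2\longrightarrow0 .
\end{equation}
This proves the convergence.

The formulas for $\psi$ are read off from \eqref{Sinf}. The $l$th factor in \eqref{prod} is the characteristic function of $\lambda_l(\varepsilon_l^2-1)$, so \eqref{prod} holds by independence. If $2|z|\lambda_*<1$, that factor equals $\exp\bigl(\frac12\sum_{m\ge2}(2\ii z\lambda_l)^m/m\bigr)$. The sums over $l$ and $m$ can be exchanged, since $\sum_l|\lambda_l|^m\le\lambda_*^{m-2}\|k\|_2^2$. This gives \eqref{series} with $c_m=\sum_l\lambda_l^m=\operatorname{Tr}(\K^m)$. Finally, the iterated kernel $k^{(m-1)}$ of $\K^{m-1}$ is in $L^2(D^2)$ by the Cauchy--Schwarz inequality. By Tonelli's theorem, the integral in \eqref{cm} equals
\[
\langle k^{(m-1)},k\rangle=\sum_l\lambda_l\langle\K^{m-1}e_l,e_l\rangle=\sum_l\lambda_l^m .
\]

(ii) Write $G=C_0+\frac12C_2H_2+R$, where $R=\sum_{q\ge3}C_qH_q/q!$, and let $v^2=\sum_{q\ge3}C_q^2/q!<\infty$. By (F2) and $0<B\le1$,
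\[
\E[R(Y(\x))R(Y(\y))]=\sum_{q\ge3}\frac{C_q^2}{q!}B^q(\|\x-\y\|)\le v^2B^3(\|\x-\y\|).
\]
Integrating over $D(T)^2$ and rescaling, we obtain
\begin{equation}\label{red}
\E\bigl(S_T^G-\tfrac12C_2S_T\bigr)^2\le v^2\Delta_T,\qquad
\Delta_T=\int_{D^2}B(T\|\x-\y\|)\,k_T^2(\x,\y)\,d\x\,d\y .
\end{equation}
The integrand tends to zero for $\x\ne\y$, because $B$ vanishes at infinity. By \eqref{dom} it is at most $C\|\x-\y\|^{-2\theta}$ for large $T$. Hence $\Delta_T\to0$ by dominated convergence, and (ii) follows from (i) and Slutsky's lemma.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{LRT}, formula \eqref{series} is displayed for all real $z$. The series diverges for $|z|>1/(2\lambda_*)$, since $c_m\ge\lambda_*^m$ for even $m$. The formula must therefore be understood by analytic continuation, as it is in the proof given there. The product \eqref{prod} is that continuation. Indeed, its factors are holomorphic in the strip $|\operatorname{Im}z|<1/(2\lambda_*)$ and equal $1+O(\lambda_l^2)$ uniformly on compact subsets of it. Thus Theorem \ref{main} contains both parts of \cite[Theorem 2]{LRT}.
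\end{remark}

\begin{remark}
In the language of Wiener chaos, $Q_T$ and $S_\infty$ are the double integrals of $k_T$ and $k$ with respect to one white noise on $D$. The double integrals in \cite{DM} and \cite[Theorem 3]{LRT} are taken in the frequency domain, where one must first control the spectral measure near the origin. Here the integrand is the covariance, which is the object that Condition A1 describes.
\end{remark}

\section{Rate of convergence and properties of the limit}\label{s4}

Let $W_2(U,V)$ be the Wasserstein distance between the laws of $U$ and $V$, that is, the infimum of $(\E(U'-V')^2)^{1/2}$ over all couplings $(U',V')$ of these laws.

\begin{corollary}\label{rate}
Under the assumptions of Theorem \ref{main}, with $v$ and $\Delta_T$ as in \eqref{red},
\[
W_2(S_T,S_\infty)\le\sqrt2\,\|k_T-k\|_2,\qquad
W_2\bigl(S_T^G,\tfrac12C_2S_\infty\bigr)\le\frac{|C_2|}{\sqrt2}\|k_T-k\|_2+v\sqrt{\Delta_T}.
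\]
\end{corollary}

\begin{proof}
Combine \eqref{key}, \eqref{red} and the triangle inequality for $W_2$.
\end{proof}

The first bound could also be obtained by pairing ordered eigenvalues and using the operator form of the Hoffman--Wielandt inequality \cite{HW}. Lemma \ref{coupling} makes this unnecessary. For rates in Kolmogorov distance under assumptions on the spectral density, see \cite{ALO}.

\subsubsection*{Example}
Let $B(r)=(1+r^\beta)^{-\gamma}$ with $0<\beta\le2$ and $0<\alpha=\beta\gamma<d/2$. Take $0<\kappa\le\beta$ with $\kappa<d/2-\alpha$. Here $\mathcal L(r)=(1+r^{-\beta})^{-\gamma}$, so $0\le1-\mathcal L(r)\le\min(1,\gamma r^{-\beta})\le Cr^{-\kappa}$. For $T\ge1$ and $0<u=\|\x-\y\|\le\operatorname{diam}D$,
\[
|k_T(\x,\y)-k(\x,\y)|=u^{-\alpha}\,\frac{|\mathcal L(Tu)-\mathcal L(T)|}{\mathcal L(T)}\le CT^{-\kappa}u^{-\alpha-\kappa}.
\]
Hence $W_2(S_T,S_\infty)=O(T^{-\kappa})$. If also $\kappa\le\alpha/2$, then $B(Tu)\le(Tu)^{-2\kappa}$. As $k_T\le2^\gamma k$, we get $\Delta_T=O(T^{-2\kappa})$, and the same rate holds for $S_T^G$.

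\medskip
In \cite{LRT} the series \eqref{Sinf} is derived after the limit theorem, from a spectral representation that uses a further hypothesis on the field. Here it is available from the start. The following known properties (see \cite[Section 5]{LRT}, and \cite{VT} for $d=1$) follow from it without eigenvalue asymptotics. We do not reprove the spectral representation, or the asymptotics of the eigenvalues and of the L\'evy density, which are separate results of \cite{LRT}.

Recall that the Thorin class on $\R$ is the smallest class of laws that contains the real multiples of gamma variables and is closed under convolution and weak limits. Its members are self-decomposable.

\begin{corollary}
Let $0<\alpha<d/2$ and let $D$ be a bounded Borel set of positive measure. Then $S_\infty$ belongs to the Thorin class, has a bounded and infinitely differentiable density, and satisfies, for all real $z$,
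\[
\psi(z)=\exp\Bigl(\int_0^\infty(e^{\ii zu}-1-\ii zu)\,q(u)\,du\Bigr),\qquad
q(u)=\frac1{2u}\sum_{l:\,\lambda_l>0}e^{-u/(2\lambda_l)} .
\]
\end{corollary}

\begin{proof}
Each $\varepsilon_l^2$ is a gamma variable, and every constant is a weak limit of multiples of gamma variables. So \eqref{Sinf} lies in the Thorin class.

Since $k_T$ is a covariance, $\lambda_l=\lim_{T\to\infty}\langle k_T,e_l\otimes e_l\rangle\ge0$. For $\lambda>0$,
\[
-\ii z\lambda-\tfrac12\log(1-2\ii z\lambda)=\int_0^\infty(e^{\ii zu}-1-\ii zu)\,\frac{e^{-u/(2\lambda)}}{2u}\,du,
\]
because both sides vanish at $z=0$ and have the same derivative. The modulus of the integrand has integral at most $z^2\lambda^2$. We may therefore sum over the positive $\lambda_l$, and \eqref{prod} gives the formula for $\psi$.

If $\lambda_l\ne0$, then $e_l=\lambda_l^{-1}\K e_l$ is bounded, by the Cauchy--Schwarz inequality. The kernel $k$ is not essentially bounded on $D^2$, because $D$ meets arbitrarily small cubes in positive measure. So infinitely many $\lambda_l$ are nonzero, and $|\psi(z)|=\prod_l(1+4\lambda_l^2z^2)^{-1/4}$ decays faster than every power of $|z|$. Fourier inversion gives the assertion about the density.
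\end{proof}

\end{document}
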